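# Slow Convergence, Optimal Recovery: Phase Retrieval at the Information-Theoretic Limit under Power-Law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law data slow down gradient descent in phase retrieval. We prove that they also make it statistically optimal. Take $n$ Gaussian measurements in dimension $d$ with covariance eigenvalues $\lambda_i\propto i^{-a}$, $a>1$, and run gradient flow on the empirical least-squares loss from a random unit vector. The flow recovers a Gaussian signal exactly once $n\ge d+\lfloor d^{2-a}\log^{40}d\rfloor$. It converges in polynomial time and tolerates inverse-polynomial noise and step sizes. Conversely, if $a<2$ and $n\le d+d^{2-a}/\log^4d$, no estimator tolerates inverse-polynomial noise. Plain gradient descent therefore attains the leading term of the optimal sample size and, up to logarithms, its second-order term. With exactly $d$ noiseless measurements the loss has $2^d$ global minimizers. The flow selects the planted one, up to sign, when $a>2$, while no estimator can do so when $a<2$. We also compute the limiting mean-squared error as a function of training time and of $n/d$.

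## 1 Introduction

A scaling law predicts the error of a learning algorithm from its training time and sample size. For linear models with power-law spectra, both dependencies are well understood (Yao et al., 2007; Pillaud-Vivien et al., 2018; Bordelon et al., 2024). Braun et al. (2025) took up the nonlinear case through phase retrieval,
$$y=\langle x,w^\star\rangle^2+\xi,\qquad x\sim\mathcal N(0,Q),\qquad \lambda_i(Q)\propto i^{-a},\quad a>1 .$$
They studied gradient flow on the population loss, where data are unlimited. They found that anisotropy speeds up the escape from initialization but slows down convergence, and they left finite samples open.

Finite samples bring a new obstacle. Each label hides the sign of $\langle x,w^\star\rangle$, so each sample adds a double well to the loss. If the signs were known, $d$ samples would suffice. For isotropic inputs, the known efficient and noise-tolerant methods need more. Bayes-optimal message passing needs $n\approx1.13\,d$ (Barbier et al., 2019), and the guarantee of Chen et al. (2019) for randomly initialized gradient descent needs $n\ge d\,\mathrm{polylog}\,d$. This leads to our question:

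*Under power-law data, how many samples do the missing signs cost gradient descent, and can any method pay less?*

The cost is $d^{2-a}$ extra samples, up to logarithms, and no noise-tolerant method pays less.

### 1.1 Contributions

- **Exact recovery from $d+o(d)$ samples.** Randomly initialized gradient flow recovers the signal from $d+\lfloor d^{2-a}\log^{40}d\rfloor$ samples (Theorem 1). It uses no spectral initialization, truncation, regularization or knowledge of $Q$. For $a>2$, exactly $d$ samples suffice.
- **A matching lower bound.** For $1<a<2$, no estimator achieves stable recovery from $d+d^{2-a}/\log^4d$ samples, whatever its running time (Theorem 2). At $n=d$ there is a phase transition at $a=2$, shared by gradient flow and the best estimator.
- **The finite-sample learning curve.** The nonconvex flow tracks a weighted linear regression that is given the true signs. This yields the limiting error curve, which decreases to the Bayes risk for every ratio $n/d$ (Theorem 3).

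### 1.2 Other related work

**Thresholds in phase retrieval.** For isotropic Gaussian measurements, Barbier et al. (2019) located the information-theoretic threshold at $n/d=1$ and the message-passing threshold near $1.13$. Chen et al. (2026) analyze message passing from random initialization, and Maillard et al. (2020) treat other spectra.

The closest result to ours is due to Ma, Xu and Maleki (2021), who discovered that spiky spectra lower the algorithmic threshold. For each fixed $n/d>1$, they show that some spectrum lets expectation propagation reach vanishing error, given an informative start. Our result concerns plain gradient descent from a random start, holds for every power law with $a>1$, and determines the second-order term.

Lattice reduction solves phase retrieval from $d+1$ samples, but its guarantees require exponentially small noise (Andoni et al., 2017; Song et al., 2021). By Theorem 2, it cannot be made tolerant to inverse-polynomial noise when $a<2$.

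**Gradient descent with finite samples.** For isotropic inputs, Kovačević et al. (2026) obtain exact recovery from a large constant times $d$ samples by truncating the activation. Our leave-one-out trajectories follow the idea of Ma et al. (2020) and Chen et al. (2019). Those analyses use a well-conditioned Hessian, whereas ours has polynomially large condition number. Treating the first phase as a power iteration is standard (Stöger and Soltanolkotabi, 2021).

**Anisotropic data.** Braun et al. (2026) study spectral gradient descent in anisotropic phase retrieval, and Rizzi et al. (2026) study kernel regression with power-law inputs. The mechanism below, in which recovery spreads from a few easy directions, resembles spatial coupling (Donoho et al., 2013).

### 1.3 Notations

We write $\ell=\log d$, $\|v\|_Q^2=v^\top Qv$, and $\|e\|_n^2=\|e\|^2/n$ for vectors indexed by samples. The order $\preceq$ is the Loewner order. Limits are taken as $d\to\infty$ with $a$ fixed, and the constants $c,C>0$ do not depend on $d$. An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if its probability is $1-O(d^{-K})$ for every $K$.

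## 2 Problem Setup

**Data distribution.** Let $Q=\mathrm{diag}(\lambda_i)$ with $\lambda_i=i^{-a}/\sum_{k\le d}k^{-a}$ and $a>1$. Draw $w^\star\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_n\sim\mathcal N(0,Q)$ independently, with $n\asymp d$. Set
$$z_j=\langle x_j,w^\star\rangle,\qquad y_j=z_j^2+\xi_j,\qquad s_\star=\|w^\star\|_Q^2 .$$
This is the model of Braun et al. (2025), who in addition divide $w^\star$ by the order-one factor $\sqrt{s_\star}$. The matrix $X$ has rows $x_j^\top$.

**Model.** The empirical loss and the recovery error are
$$\widehat L(w)=\frac1{4n}\sum_{j=1}^n\big(\langle x_j,w\rangle^2-y_j\big)^2,\qquad \mathrm{dist}(w,w^\star)=\min_\pm\|w\pm w^\star\|,\qquad \mathrm{MSE}=\mathrm{dist}^2/d .$$

**Optimization.** The initial point $w(0)$ is uniform on the unit sphere and independent of everything else. Gradient flow is $\dot w=-\nabla\widehat L(w)$. For gradient descent with step $\eta$, we let $w(k\eta)$ be the $k$-th iterate and interpolate linearly. The value $\eta=0$ stands for the flow.

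## 3 Loss Geometry and the Error Equation

In this section $\xi=0$. When $s_\star=1$, the population loss $L=\mathbb E_x\widehat L$ depends only on $s=\|w\|_Q^2$ and $u=w^\top Qw^\star$ (Braun et al., 2025, Propositions 1 and 2):
$$4L=3s^2-2s+3-4u^2=\tfrac83+\tfrac13(3s-1)^2-4u^2=3(s-1)^2+4(s-u^2),\tag{1}$$
$$-\nabla L(w)=Q\big[(1-3s)w+2uw^\star\big]=Jw-3sQw,\qquad J=Q+2Qw^\star w^{\star\top}Q .\tag{2}$$
These identities are all that we use from that paper.

The population loss has no minimizers other than $\pm w^\star$. The empirical loss is very different. If $n=d$, then $X$ is invertible, and each of the $2^d$ vectors $X^{-1}(\pm z_1,\dots,\pm z_d)^\top$ has zero loss. Any proof of recovery must therefore follow the trajectory.

Along the flow, the error $v=w-w^\star$ satisfies
$$\dot v=-Hv-\frac1n\sum_jN_j(\langle x_j,v\rangle)\,x_j,\qquad H=\frac2n\sum_jz_j^2x_jx_j^\top,\qquad N_j(e)=3z_je^2+e^3 .\tag{3}$$
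The matrix $H$ is the Hessian at $w^\star$. It gives little weight to samples with small $|z_j|$, so these are fitted last.

## 4 Main Results: The Sample Threshold and the Learning Curve

### 4.1 Exact recovery

**Theorem 1 (Recovery).** *Let $a>1$ and*
$$n\ \ge\ d+\lfloor d^{2-a}\log^{40}d\rfloor .\tag{4}$$
*Then the following hold w.h.p.*

1. *If $\xi=0$, gradient flow converges to $w^\star$ or to $-w^\star$.*
2. *For every noise vector and step size with $\|\xi\|_\infty,\eta\le d^{-a-20}$, and every $t\ge d^{a+14}$,*
$$\mathrm{dist}(w(t),w^\star)\le e^{-t/d^{a+6}}+d^{a+11}\big(\|\xi\|_\infty+\eta\big).$$

The proof also covers every deterministic signal that satisfies Assumption 1 in Appendix A.

### 4.2 Optimality

**Theorem 2 (Impossibility).** *Let $1<a<2$, and let $\widehat w(X,y)$ be any estimator, possibly randomized.*

1. *Fix $K>0$ and let the $\xi_j$ be independent $\mathcal N(0,d^{-2K})$. If $n\le d+d^{2-a}/\log^4d$, then w.h.p. $\mathrm{dist}(\widehat w,w^\star)^2\ge d^{2-a}/\log^6d$.*
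2. *If $\xi=0$ and $n=d$, then w.h.p. $\mathrm{dist}(\widehat w,w^\star)\ge1/\log d$.*

Call recovery *stable* if $\mathrm{dist}(\widehat w,w^\star)\to0$ in probability under Gaussian noise of some inverse-polynomial size. Recovery always fails for $n<d$, because the component of $w^\star$ in $\ker X$ is not observed. The two theorems give the following picture.

| Spectrum | No estimator recovers stably if | Gradient descent recovers stably if |
|---|---|---|
| $1<a<2$ | $n\le d+d^{2-a}/\log^4d$ | $n\ge d+d^{2-a}\log^{40}d$ |
| $a=2$ | $n<d$ | $n\ge d+\log^{40}d$ |
| $a>2$ | $n<d$ | $n\ge d$ |

### 4.3 The learning curve

The curve $(I-e^{-tH})w^\star$ is gradient flow from zero on $\frac1n\sum_jz_j^2(\langle x_j,w\rangle-z_j)^2$. This is a linear regression with access to the signed measurements.

**Theorem 3 (Learning curve).** *Let $a>1$, $\xi=0$, $\eta=0$ and $n/d\to\alpha\in(0,\infty)$.*

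1. *For each fixed $A$, w.h.p. and for one choice of sign,*
$$\sup_{t\le Ad^a}\big\|\pm w(t)-(I-e^{-tH})w^\star\big\|^2\le(1+d^{2-a})\log^Cd .$$
2. *For each $\tau>0$, the MSE at time $\tau/(s_\star\lambda_d)$ converges in probability to $\int e^{-2\tau h}\mu(dh)$. The law $\mu$ is determined, for $x>0$ and $g\sim\mathcal N(0,1)$, by the positive solution $(\kappa,\omega)$ of*
$$\int\frac{\mu(dh)}{h+x}=\int_0^1\frac{dr}{x+\kappa r^{-a}},\qquad \kappa=\mathbb E\frac{2g^2}{1+2\omega g^2},\qquad \omega=\frac1\alpha\int_0^1\frac{dr}{xr^a+\kappa}.\tag{5}$$
3. *As $\tau\to\infty$, this limit decreases to $(1-\alpha)_+$. No estimator has a smaller limiting MSE, even if it is given the signs.*

## 5 Proof Outline

This section is informal. Complete proofs are in the appendix.

### 5.1 Phases I and II: Escape and convergence of the summary statistics

Since $\mathrm{tr}\,Q=1$, gradients concentrate at a dimension-free rate. The empirical flow therefore follows a population trajectory up to any polylogarithmic time $t_0$. That trajectory leaves the origin along the top eigenvector of $J$, passes below the level of the saddles, and approaches $w^\star$ in the $Q$-norm. At time $t_0$ most signs are correct, although almost no coordinates have been learned.

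### 5.2 Phase III: Learning the tail without locking in a wrong sign

At time $t=\tau d^a$ with $\tau\ge1$, about $M=d\tau^{-1/3}$ samples remain unfitted. These are the smallest measurements, so they have size about $M/d$. They leave about $M$ directions unlearned, each of variance about $d^{-a}$. The prediction error on them is thus about $\sqrt{Md^{-a}}$. The samples now being fitted fall into the correct well provided that
$$\sqrt{Md^{-a}}\ll M/d,\qquad\text{that is,}\qquad M\gg d^{2-a}.$$
Once $M$ drops below $n-d$, the fitted samples determine $w^\star$. This explains (4).

To prove this, we treat (3) as a perturbation of $\dot v=-Hv$ in the time-dependent norm $(\|v\|^2+t\,v^\top Hv)^{1/2}$. In this norm, Duhamel's formula loses only a logarithm over polynomially long times. We clip the nonlinearity at the predicted error level, and a leave-one-out argument shows that the clipping is never active.

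### 5.3 The lower bound

Take $d-q$ noiseless samples. Up to logarithms, $\sqrt{qd^{2-a}}$ of them are so small that the posterior distribution of their signs is nearly flat. Each further noisy label carries $O(\log d)$ bits. If $q$ is slightly below $d^{2-a}$, then $2q$ further labels cannot resolve these signs.

## 6 Discussion

**Summary.** The slow convergence caused by a power-law spectrum orders the learning process. Directions learned early predict the signs of the samples fitted later. This ordering is enough for gradient descent to match the best noise-tolerant estimator.

**Limitations.** The results are asymptotic and concern real Gaussian measurements. We have not optimized the powers of $\log d$ or the exponents in Theorem 1(2), and the step size is polynomially small. The case $a=2$, $n=d$ is not settled. Theorem 2 does not show that the noiseless flow fails when $0<n-d\ll d^{2-a}$.

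**Future directions.** Natural next cases are the boundary $a=1$, constant step sizes and complex measurements. The exponent $2-a$ comes from the critical point of $z\mapsto z^2$, so other link functions may have other second-order terms.

# Appendix

Appendix A fixes conventions, and Appendix B treats Phases I and II. Appendix C estimates the Hessian. Appendix D treats Phase III and proves Theorems 1 and 3. Appendix E proves Theorem 2.

## A Preliminaries

### A.1 Gaussian matrices

Let $G$ be an $N\times r$ matrix of independent standard Gaussians. We use the following known facts.

- **(G1)** If $r\le N$, its singular values lie within $\sqrt r+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For any $r$ and any fixed matrix $W$, we have $\|WG\|\le\|W\|_F+(\sqrt r+x)\|W\|$ with probability at least $1-e^{-x^2/2}$ (Halko et al., 2011, Section 10).
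- **(G2)** If $N\ge r+2$, then $\mathbb E\,\mathrm{tr}(G^\top G)^{-1}=r/(N-r-1)$. This is the inverse Wishart mean.
- **(G3)** Let $N=r$. Then $\mathbb P(\sigma_{\min}(G)\le x/\sqrt N)\le Cx$ (Edelman, 1988). For $m\le N/2$, the $m$-th smallest singular value is at most $Cm/\sqrt N$ with probability at least $1-Ce^{-cm^2}$ (Szarek, 1991).
- **(G4)** Let $N/r\to\alpha$. Let $U,V$ be nonnegative diagonal matrices, independent of $G$, whose spectral distributions converge to the laws of $\mathsf U,\mathsf V$. Then the spectral distribution of $N^{-1}U^{1/2}G^\top VGU^{1/2}$ converges to a law $\mu$ with $\int\frac{\mu(dh)}{h+x}=\mathbb E\frac1{x+\kappa\mathsf U}$, where $\kappa=\mathbb E\frac{\mathsf V}{1+\omega\mathsf V}$ and $\omega=\frac1\alpha\mathbb E\frac{\mathsf U}{x+\kappa\mathsf U}$ (Zhang, 2006; see also Paul and Silverstein, 2009).

### A.2 Normalization

Dividing $w$ and $w^\star$ by $\sqrt{s_\star}$ and multiplying time by $s_\star$ preserves the form of the dynamics. By the strong law of large numbers, for each $\varepsilon>0$ there is $A$ with the following property. With probability at least $1-\varepsilon$, we have $s_\star\in[1/A,A]$ and the rescaled problem satisfies the next assumption.

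**Assumption 1.** *We have $\|w^\star\|_Q=1$, $|w_1^\star|\ge1/A$, and $\sum_{i\le k}(w_i^\star)^2\le Ak$ for all $k$. The point $w(0)$ is uniform on a sphere of radius in $[1/A,A]$.*

Through Section D.2 we fix such a $w^\star$, and constants may depend on $A$. By flipping coordinates, we may assume $w_i^\star\ge0$. Let $w^{[k]}$ keep the first $k$ coordinates of $w^\star$ and set the others to zero. Summing over dyadic blocks gives
$$\|w^{[k]}\|^2\le Ak,\qquad \|w^\star-w^{[k]}\|_Q^2\le Ck^{1-a}.\tag{6}$$

Put $Z=XQ^{-1/2}$, $\theta=Q^{1/2}w^\star$, $D=\mathrm{diag}(z_j^2)$ and $\widetilde H=\frac2nZ^\top DZ$. Then $H=Q^{1/2}\widetilde HQ^{1/2}$, and $z=Z\theta$ is independent of the restriction of $Z$ to $\theta^\perp$.

From now on $\widehat L$ denotes the noiseless loss. W.h.p.,
$$\|Z\|\le C\sqrt d,\qquad \max_{j,i}|Z_{ji}|\le\ell,\qquad \frac1{d\sqrt\ell}\le|z_j|\le\ell\ \text{ for all }j,\tag{7}$$
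$$\|\nabla^2\widehat L(w)-\nabla^2L(w)\|\le d^{-1/3}(1+\|w\|^2)\ \text{ for all }w.\tag{8}$$
To obtain (8), apply Chebyshev's inequality in Hilbert–Schmidt norm to the averages of $x_j^{\otimes4}$ and $z_j^2x_j^{\otimes2}$, using $\mathbb E\|x\|^8\le C$. At $w=0$, (8) gives $\|H/2-J\|\le d^{-1/3}$, so $\|H\|\le C$. By (7), $\|Xv\|_n\le C\|v\|_Q$.

### A.3 Noise and step size

A *$\sigma$-flow* is a locally Lipschitz curve from $w(0)$ such that $\|\dot w+\nabla\widehat L(w)\|\le\sigma$ almost everywhere, until the first time that $\|w\|=d$. We always take $\sigma\le d^{-a-14}$. Our estimates keep $\|w\|\le C\sqrt d$, so that exit time is never reached.

On the ball of radius $d$, (8) gives $\|\nabla^2\widehat L\|\le Cd^2$ and $\|\nabla\widehat L\|\le Cd^3$. Label noise changes the gradient by at most $Cd\|\xi\|_\infty$. Hence every trajectory in Theorem 1 is a $\sigma$-flow with
$$\sigma=Cd^5(\|\xi\|_\infty+\eta).\tag{9}$$

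## B Analysis of Phases I and II

Let $\rho$ be the top eigenvalue of $J$ and $\phi$ a corresponding unit eigenvector. We have $3\ge\rho\ge J_{11}\ge\lambda_1+c$. By interlacing, the other eigenvalues are at most $\lambda_1$. Since $J$ has nonnegative entries, we may take $\phi\ge0$ entrywise.

### B.1 The population flow

**Lemma 1.** *Let $0<c_0\le1/2$ and $t_1=\rho^{-1}\log(1/c_0)$. Let $\bar w$ be the gradient flow of $L$ from $c_0\phi$. Then $\|\bar w(t)\|\le c_0e^{\rho t}$ and $\|\bar w(t)\|_Q^2\le2$ for all $t$. For $t\ge1$, uniformly in $c_0$,*
$$\|\bar w(t_1+t)\|^2\le Ct^{1/a},\qquad \|\bar w(t_1+t)-w^\star\|_Q^2\le Ct^{1/a-1}.$$

*Proof.* By (1) and (2),
$$\tfrac{d}{dt}\|\bar w\|^2=2\bar w^\top J\bar w-6s^2=3-3s^2-4L .\tag{10}$$
This gives the first bound. Initially $4L\le3$, so the last form of (1) gives $s\le2$ at all times.

**Step 1: Passing the saddles.** The flow solves a linear system with nonnegative off-diagonal coefficients, so $\bar w\ge0$ entrywise. Hence $u\ge0$, and $f=\langle\bar w,\phi\rangle$ satisfies
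$$\dot f=\rho f-3s\langle\bar w,Q\phi\rangle\ge(\rho-3\lambda_1s)f .$$
Since $s\le\lambda_1c_0^2e^{2\rho t}$, we get $f(t_1)\ge e^{-3/2}$.

Let $\bar s$ be the average of $s$ over $[t_1,t_1+T_1]$. The energy identity gives $f(t_1+T_1)\le\|\bar w(t_1+T_1)\|\le1+\sqrt{T_1}$. Therefore
$$3\lambda_1\bar s\ge\rho-\frac{3/2+\log(1+\sqrt{T_1})}{T_1}.$$
Averaging (10) over the same interval yields $4L(\bar w(t_1+T_1))\le3-3\bar s^2+1/T_1$. Since $\rho\ge\lambda_1+c$, this is at most $8/3-c$ for a large constant $T_1$. By (1), at all later times $u\ge c$ and $|3s-1|\le2\sqrt3\,u$.

**Step 2: One-point convexity.** Put $\gamma=3s-1$ and $r=s-u^2\ge0$. Then $\|\bar w-w^\star\|_Q^2=(u-1)^2+r$, which is comparable to $L$ by (1). Direct expansion gives two formulas for $\Phi=\langle\nabla L(\bar w),\bar w-w^\star\rangle$:
$$\Phi=\tfrac13\gamma^2+\gamma(\tfrac13-u)+2u(1-u)=3u(u+1)(u-1)^2+(6u^2-3u-1)r+3r^2 .$$

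- If $u\le1/3$, the first formula and $|\gamma|\le2\sqrt3u$ give $\Phi\ge(2-2/\sqrt3)u$.
- If $1/3\le u\le3/4$, minimizing over $\gamma$ gives $\Phi\ge2u(1-u)-\frac34(u-\frac13)^2\ge\frac15$.
- If $u\ge3/4$, the second formula gives $\Phi\ge(u-1)^2+r/8$.

Thus $\Phi\ge c\|\bar w-w^\star\|_Q^2$ after time $t_1+T_1$.

**Step 3: The rate.** By (2), $\|Q^{-1/2}\nabla L(\bar w)\|\le C\|\bar w-w^\star\|_Q$. With Step 2 and (6),
$$\tfrac12\tfrac d{dt}\|\bar w-w^{[k]}\|^2=-\Phi-\langle\nabla L(\bar w),w^\star-w^{[k]}\rangle\le-cL+Ck^{1-a}.$$
For $t\ge2T_1$, integrate over $[t_1+T_1,t_1+t]$ with $k=\lceil t^{1/a}\rceil$, and use that $L$ decreases. For $t\le2T_1$ the claims are immediate. ∎

### B.2 The empirical flow

**Proposition 1.** *Fix $K\ge2$ and let $t_0=\ell^K$. Change the sign of $w(0)$ if needed so that $\langle w(0),\phi\rangle>0$. There is a vector $w_0$, independent of $X$, such that w.h.p.*
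$$\|w_0\|^2\le Ct_0^{1/a},\qquad \|w_0-w^\star\|_Q^2\le Ct_0^{1/a-1},\tag{11}$$
*and every $\sigma$-flow satisfies $\|w(t_0)-w_0\|\le d^{-c}$ and $\sup_{t\le t_0}\|w(t)\|^2\le Ct_0^{1/a}$.*

*Proof.* Let $c_0=\langle w(0),\phi\rangle$. W.h.p. $d^{-1}\le c_0\le d^{-1/3}$ and $\|w(0)\|_Q\le\ell c_0$. Condition on such a $w(0)$, and note that $t_1\le C\ell$. Define
$$b(t)=e^{\min(t,t_1)J}\big(w(0)-c_0\phi\big),\qquad p=\bar w+b,\qquad w_0=p(t_0).$$
We have $Jb(0)\perp\phi$ and $\|Jb(0)\|\le3\|b(0)\|_Q\le C\ell c_0$. Hence
$$\|b(t)-b(0)\|+\|b(t)\|_Q\le C\ell c_0e^{\lambda_1\min(t,t_1)}\le d^{-c}.$$
Together with Lemma 1, this proves (11).

Next we bound the defect $g=\dot p+\nabla\widehat L(p)$. We have
$$\dot p+\nabla L(p)=\begin{cases}3\|p\|_Q^2Qp-3\|\bar w\|_Q^2Q\bar w,&t<t_1,\\ \nabla L(p)-\nabla L(\bar w),&t>t_1.\end{cases}$$
The norms of these vectors are at most $C\|b\|_Q(\|\bar w\|_Q+\|b\|_Q)^2$ and $C\|b\|_Q$, respectively. Since $p$ is independent of $X$ and $\|p\|_Q\le C$, we also have $\mathbb E\|\nabla\widehat L(p)-\nabla L(p)\|\le Cn^{-1/2}\|p\|_Q$. Thus $\mathbb E\|g(t)\|\le d^{-c}e^{-\rho(t_1-t)_+}$. By Markov's inequality, w.h.p.
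$$\int_0^{t_0}e^{\rho(t_1-t)_+}\big(\|g(t)\|+\sigma\big)\,dt\le d^{-c}.\tag{12}$$

The quartic part of $\widehat L$ is convex, so $\nabla^2\widehat L\succeq-H/2\succeq-(\rho+d^{-1/3})I$ everywhere. Therefore
$$\tfrac d{dt}\|w-p\|\le(\rho+d^{-1/3})\|w-p\|+\|g\|+\sigma .\tag{13}$$
By (12), $\|w-p\|\le d^{-c}$ up to time $t_1+T_2$, for any constant $T_2$.

The matrix $Q^{-1/2}\nabla^2L(w)Q^{-1/2}$ equals $(3s-1)I+6Q^{1/2}ww^\top Q^{1/2}-2\theta\theta^\top$. It is positive on a $Q$-ball of constant radius around $w^\star$. By Lemma 1, for large $T_2$ the curve $p$ stays in the concentric ball of half that radius after time $t_1+T_2$. While $\|w-p\|=o(1)$, (8) then lets us replace the rate $\rho+d^{-1/3}$ in (13) by $Cd^{-1/3}t_0$. Grönwall's inequality extends the bound to time $t_0$. ∎

We now condition on a $w(0)$ for which (11) holds. Then $v_0=w_0-w^\star$ is deterministic, and $\|v_0\|^2\le Cd$.

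## C Estimates for the Hessian

### C.1 Three random matrix lemmas

**Lemma 2.** *W.o.p. $Q\preceq\frac Cn\sum_{j:|z_j|\ge1/2}x_jx_j^\top+Cd^{-a}I$. In particular, $Q\preceq C(H+d^{-a}I)$.*

*Proof.* The set $B=\{j:|z_j|\ge1/2\}$ has size at least $n/2$ w.o.p. Let $V$ be spanned by $\theta$ and the first $r=\lfloor\min(n,d)/100\rfloor$ coordinate vectors. In an orthonormal basis of $V$ starting with $\theta$, the map $Z_B|_V$ is $[z_B,G]$, where $G$ is Gaussian given $z$.

W.o.p. $\sigma_{\min}(G)^2\ge n/4$ and $\|G^\top z_B\|\le2\sqrt r\|z_B\|$. Hence, for a scalar $b_0$ and a vector $b_1$,
$$\|b_0z_B+Gb_1\|^2\ge\tfrac12b_0^2\|z_B\|^2+(n/4-8r)\|b_1\|^2\ge cn\big(b_0^2+\|b_1\|^2\big).$$
Since $\|Z\|\le C\sqrt n$ w.o.p., every $b\in\mathbb R^d$ satisfies $\|b\|\le C\|Z_Bb\|_n+C\|P_{V^\perp}b\|$. For $b=Q^{1/2}v$, we have $\|P_{V^\perp}b\|^2\le\lambda_r\|v\|^2$. ∎

The next lemma limits how much of $Xv$ can sit on the small measurements.

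**Lemma 3.** *Let $n\ge d-1$. W.o.p., for all integers $m\in[\ell^2,d/8]$ and all $v$,*
$$\|Xv\|_n^2\le C(d/m)^2\,v^\top Hv+C\,\mathbf 1_{\{m>n-d\}}\,(m/d)\,\|v\|_Q^2 .$$

*Proof.* By a union bound we may fix $m$. Let $\hat z=z/\|z\|$ and $Z_\perp=(I-\hat z\hat z^\top)Z$. Given $z$, this is a standard Gaussian map from $\theta^\perp$ to $z^\perp$, of size $(n-1)\times(d-1)$, and it vanishes on $\theta$.

**Step 1: Approximate linear constraints.** Let $V\subset z^\perp$ be spanned by the eigenvectors of the $m$ smallest eigenvalues of $Z_\perp Z_\perp^\top$ on $z^\perp$, with ties broken uniformly at random. If $m\le n-d$, then $P_VZ=0$. In all cases, $\|P_VZ\|\le Cm/\sqrt n$ w.o.p. by (G3). To apply (G3) when $n\ge d$, append Gaussian columns to make $Z_\perp$ square. When $n=d-1$, delete one column and use interlacing.

Given $z$, the subspace $V$ is uniformly distributed in $z^\perp$. On an enlarged probability space, it is therefore the column space of $\Gamma=(I-\hat z\hat z^\top)G$, where $G$ is an $n\times m$ Gaussian matrix independent of $z$. For $e=Xv$, w.o.p.
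$$\|\Gamma^\top e\|\le\|G\|\,\|P_Ve\|\le Cm\,\mathbf 1_{\{m>n-d\}}\|v\|_Q .$$

**Step 2: Solving for the small coordinates.** Let $S=\{j:|z_j|\le m/(8n)\}$ and let $B$ be its complement. For $\zeta>0$,
$$\mathbb P(|z_j|\le\zeta)\le\zeta,\qquad \mathbb E\big[z_j^{-2};\,|z_j|>\zeta\big]\le1/\zeta .\tag{14}$$
Chernoff bounds give $|S|\le m/4$, $\sum_Bz_j^{-2}\le Cn^2/m$ and $\|z\|^2\ge n/4$, with probability $1-Ce^{-cm}$. By (G1), w.o.p.
$$\|G_S^\top e_S\|\ge\tfrac14\sqrt m\,\|e_S\|\ \text{ for all }e_S,\qquad \|D_B^{-1/2}G_B\|\le\frac{Cn}{\sqrt m},\qquad \|G^\top\hat z\|\le2\sqrt m .$$
Cauchy–Schwarz gives $|\langle\hat z,e\rangle|\le2\|D^{1/2}e\|$. Insert these bounds into the identity
$$G_S^\top e_S=\Gamma^\top e+\langle\hat z,e\rangle G^\top\hat z-G_B^\top e_B .$$
The result is
$$\|e_S\|\le C\sqrt m\,\mathbf 1_{\{m>n-d\}}\|v\|_Q+C(n/m)\|D^{1/2}e\| .$$
Finally, $\|e_B\|\le(8n/m)\|D^{1/2}e\|$ and $\|D^{1/2}e\|_n^2=v^\top Hv/2$. ∎

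**Lemma 4.** *Let $n\ge d$. W.h.p. $\mathrm{tr}(I+\tau\widetilde H)^{-1}\le C\ell^2(d\tau^{-1/3}+1)$ for all $\tau\ge1$.*

*Proof.* Fix $\tau$. Put $\zeta=\tau^{-1/3}$, $B=\{j:|z_j|>\zeta\}$ and $r=(\min(|B|,d-1)-\lceil d\zeta\rceil-1)_+$. By (14), $\mathbb E(d-r)\le C(d\zeta+1)$.

Choose an $r$-dimensional subspace $V\subset\theta^\perp$ depending only on $z$. Then $G=Z_B|_V$ is Gaussian given $z$. By interlacing,
$$\mathrm{tr}(I+\tau\widetilde H)^{-1}\le d-r+\frac n{2\tau}\mathrm{tr}(G^\top D_BG)^{-1},$$
where the last term is zero if $r=0$. The Gauss–Markov inequality gives $(G^\top D_BG)^{-1}\preceq G^+D_B^{-1}G^{+\top}$, with $G^+$ the pseudoinverse. By rotation invariance and (G2),
$$\mathbb E\big[\mathrm{tr}(G^\top D_BG)^{-1}\,\big|\,z\big]\le\frac{\sum_Bz_j^{-2}}{|B|}\cdot\frac r{|B|-r-1}\le\frac{\sum_Bz_j^{-2}}{d\zeta}.$$
By (14) again, $\mathbb E\,\mathrm{tr}(I+\tau\widetilde H)^{-1}\le C(d\zeta+1)$. Apply Markov's inequality at the $O(\ell)$ dyadic values $\tau\le2d^3$, and use monotonicity in $\tau$. ∎

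### C.2 Time-dependent scales

We consider two horizons:

- **(H1)** $T=Ad^a$, with any $n\asymp d$.
- **(H2)** $T=d^{a+13}$, with $n$ satisfying (4).

Let $\Lambda=\ell^8$, $\tau=t/d^a$ and $m_\star=\min\{d,(n-d)_++1\}$. Define
$$M(t)=\begin{cases}t^{1/a},&t\le d^a,\\ \max(d\tau^{-1/3},m_\star),&t\ge d^a,\end{cases}\qquad \chi(t)=\begin{cases}1,&t\le d^a,\\ (d/M(t))^2,&t\ge d^a,\end{cases}\qquad \nu(t)=\frac{M(t)}{\min(t,d^a)} .$$
Here $M$ counts the directions being learned, $\nu$ is the squared prediction error, and $\chi^{-1/2}$ is the size of the measurements being fitted.

The ratio $t\nu/\chi$ equals $t^{1/a}$ before time $d^a$, and $\max(d,\tau m_\star^3/d^2)$ afterwards. Hence
$$t\nu/\chi\ \text{ and }\ t\nu\ \text{ are nondecreasing},\qquad t\nu/\chi\ge d\ \text{ for }t\ge d^a.\tag{15}$$

Also $\nu\chi M=\min(t,d^a)^{2/a-1}$. Let $\mathcal E(t)$ be the maximum of this quantity over $[t_0,t]$. We take $t_0=\ell^K$ with $K=K(a)$ so large that
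$$\Lambda^5\mathcal E(t)\le M(t)\qquad\text{on }[t_0,T].\tag{16}$$
To see that this is possible, note that $\mathcal E/M\le Ct_0^{1/a-1}$ for $t\le Ad^a$. For later times, we are under (H2). If $a\le2$, then $\mathcal E=d^{2-a}$, and (4) gives $m_\star\ge\Lambda^5d^{2-a}$. If $a>2$, then $\mathcal E=t_0^{2/a-1}$ and $M\ge1$.

Finally, set
$$|v|_t^2=v^\top(I+tH)v,\qquad \beta_j(t)^2=x_j^\top(I+tH)^{-1}x_j,\qquad v^{\rm lin}(t)=e^{-(t-t_0)H}v_0 .$$
A *reduced sample* omits one index $j$. For a reduced sample, we redefine $X$, $H$, $|\cdot|_t$ and $v^{\rm lin}$ accordingly, keeping the factor $1/n$ and the scales $M,\chi,\nu$.

**Proposition 2.** *W.h.p., for the full sample and all $n$ reduced samples, all $t\in[t_0,T]$ and all $v$,*
$$t\|Xv\|_n^2\le\Lambda\chi\,|v|_t^2,\qquad \|v\|_Q^2\le C(\nu/M)\,|v|_t^2,\tag{17}$$
$$\|v^{\rm lin}\|_Q^2\le\Lambda\nu,\qquad t\|Xv^{\rm lin}\|_n^2\le\Lambda^2\chi M,\tag{18}$$
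$$|v^{\rm lin}|_t^2\le C\ell^4M\qquad\text{if }t\ge d^a.\tag{19}$$
*For the full sample, moreover,*
$$t\beta_j^2/n\le\min(z_j^{-2},\Lambda\chi),\qquad \beta_j^2\le C\Lambda\nu .\tag{20}$$

*Proof.* Lemmas 2 and 3 hold for all reduced samples by a union bound. Lemma 4 does too, because a rank-one change alters the trace by at most one.

**Proof of (17).** The second bound follows from Lemma 2. It implies the first for $t\le Ad^a$, since $\|Xv\|_n\le C\|v\|_Q$. Now assume (H2) and $t\ge d^a$.

If $M\le\ell^3$, then (7) gives $\|Xv\|_n^2\le d^2\ell\,v^\top Hv\le\Lambda\chi\,v^\top Hv$. Otherwise, apply Lemma 3 with $m=\lfloor M/8\rfloor$. When $M=m_\star$, we have $m\le n-1-d$, so the second term in that lemma vanishes. When $M=d\tau^{-1/3}$, it is at most $C\tau^{-1/3}d^{-a}|v|_t^2=C\chi|v|_t^2/t$.

**Proof of (18) for $t\le d^a$.** For $0\le t'\le t$ and any vector $p$, spectral calculus and (7) give
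$$|(I-e^{-t'H})p|_t^2\le2t\,p^\top Hp\le C\ell^2t\|p\|_Q^2 .$$
By (17), it follows that $\|e^{-t'H}p\|_Q^2\le C\ell^2\|p\|_Q^2$.

If $t\le2t_0$, take $p=v_0$ and use (11). If $t\ge2t_0$, let $k=\lceil t^{1/a}\rceil$ and take $p=w^{[k]}-w^\star$. The rest of $v_0$ is $p'=w_0-w^{[k]}$, and $|e^{-(t-t_0)H}p'|_t^2\le C\|p'\|^2\le Ck$. In both cases $\|v^{\rm lin}\|_Q^2\le C\ell^2\nu$, which gives both bounds.

**Proof of (19), and of (18) for $t\ge d^a$.** Spectral calculus gives $|v^{\rm lin}|_t^2\le Cv_0^\top(I+tH)^{-1}v_0$. Under (H1), this is at most $Cd\le CM$.

Under (H2), Lemma 2 gives $I+tH\succeq cd^aQ^{1/2}(I+\tau\widetilde H)Q^{1/2}$. Write $Q^{-1/2}v_0=\langle v_0,w^\star\rangle\theta+b$, where $b\perp\theta$ and $\|b\|^2\le Cd^{a+1}$. Since $|\langle v_0,w^\star\rangle|\le Cd$,
$$|v^{\rm lin}|_t^2\le Cd^{2-a}+Cd^{-a}\,b^\top(I+\tau\widetilde H)^{-1}b .$$
The law of $\widetilde H$ is invariant under rotations fixing $\theta$. We may thus replace $b$ by an independent, uniformly distributed vector of the same length in $\theta^\perp$. W.o.p. its squared coordinates in an eigenbasis of $\widetilde H$ are all at most $\ell^2\|b\|^2/d$. The last term above is then at most $C\ell^2\,\mathrm{tr}(I+\tau\widetilde H)^{-1}$, simultaneously for all $\tau$. Lemma 4 and (16) give (19). Then (17) gives (18).

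**Proof of (20).** The first bound follows from $H\succeq\frac2nz_j^2x_jx_j^\top$ and (17). For $t\ge d^a$, it implies the second by (15). For $t\le d^a$, Lemma 2 and (7) give
$$\beta_j^2\le Cx_j^\top(I+tQ)^{-1}x_j\le C\ell^2\sum_i\frac{\lambda_i}{1+t\lambda_i}\le C\ell^2t^{1/a-1}.\qquad∎$$

## D Analysis of Phase III

### D.1 The clipped flow

Define the dual norm
$$|f|_t^*=t\,\|(I+tH)^{-1/2}f\|=t\sup_{p\ne0}\frac{\langle f,p\rangle}{|p|_t}.$$

**Lemma 5.** *Suppose that $\dot p=-Hp+f_1+f_2$ on $[t_0,t]$, where $t\le T$ and $|f_1(t')|_{t'}^*\le9|p(t')|_{t'}/\Lambda$. Then*
$$|p(t)|_t\le C\sqrt{t_0}\,\|p(t_0)\|+C\ell\sup_{t_0\le t'\le t}|f_2(t')|_{t'}^* .$$

*Proof.* For $0\le h\le\|H\|\le C$ and $t_0\le t'\le t$, we have $(1+th)e^{-2(t-t_0)h}\le Ct_0$ and
$$\frac{\sqrt{(1+th)(1+t'h)}}{t'}\,e^{-(t-t')h}\le\frac C{t'}+\frac C{1+t-t'} .$$
Indeed, for $t'\le t/2$ we use $(1+th)e^{-th/2}\le2$. For $t'\ge t/2$, the left side is at most $1/t'+2he^{-(t-t')h}$. The right side integrates to at most $C\ell$. Duhamel's formula therefore gives the claim with $f_1+f_2$ in place of $f_2$. Take the supremum over times up to $t$, and absorb $f_1$ using $\ell/\Lambda\to0$. ∎

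Let $\delta(t)=\Lambda\sqrt{\nu(t)}$, and let $[e]_t$ denote $e$ clipped to $[-\delta(t),\delta(t)]$. Define
$$F_t(v)=-\frac1n\sum_jN_j\big([\langle x_j,v\rangle]_t\big)\,x_j .$$
By (16), $\nu\chi\le\Lambda^{-5}$, so
$$\delta\sqrt{\Lambda\chi}\le1/\Lambda .\tag{21}$$
The map $e\mapsto N_j([e]_t)$ has Lipschitz constant at most $6|z_j|\delta+3\delta^2$. For every test vector $p$, it follows that
$$\langle F_t(v)-F_t(v'),p\rangle\le\|X(v-v')\|_n\big(6\delta\|D^{1/2}Xp\|_n+3\delta^2\|Xp\|_n\big).$$
Using (17) and (21), we obtain
$$|F_t(v)-F_t(v')|_t^*\le9\delta\sqrt t\,\|X(v-v')\|_n\le\frac9\Lambda|v-v'|_t .\tag{22}$$

The *clipped flow* $\tilde v$ solves $\dot{\tilde v}=-H\tilde v+F_t(\tilde v)$ with $\tilde v(t_0)=v_0$.

**Lemma 6.** *W.h.p., for all $t\in[t_0,T]$,*
$$|\tilde v-v^{\rm lin}|_t^2\le\Lambda^5\mathcal E(t),\qquad \|X\tilde v(t)\|_\infty\le\delta(t)/3 .$$

*Proof.* **Step 1: Distance to the linear flow.** Apply Lemma 5 to $p=\tilde v-v^{\rm lin}$, with $f_1=F_t(\tilde v)-F_t(v^{\rm lin})$ and $f_2=F_t(v^{\rm lin})$. Since $F_t(0)=0$, (18) and (22) give $|f_2|_t^*\le9\Lambda^2\sqrt{\nu\chi M}$. Hence $|p|_t^2\le C\ell^2\Lambda^4\mathcal E\le\Lambda^5\mathcal E$. By (16)–(18), it follows that $\|\tilde v\|_Q^2\le3\Lambda\nu$.

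**Step 2: Leaving one sample out.** Let $v^{(j)}$ be the clipped flow of the sample without $j$, started from $v_0$. Step 1 applies to this reduced sample, so $\|v^{(j)}\|_Q^2\le3\Lambda\nu$.

The curve $v^{(j)}$ is independent of $x_j$. Thus w.o.p. $|\langle x_j,v^{(j)}\rangle|\le\ell\|v^{(j)}\|_Q$ at all points of any fixed time grid of polynomial size. By (7), the speed of $v^{(j)}$ is polynomially bounded, and $\nu\ge d^{-a}$. A fine enough grid therefore gives
$$|\langle x_j,v^{(j)}(t)\rangle|\le2\ell\sqrt{\Lambda\nu(t)}\qquad\text{for all }j\text{ and }t\in[t_0,T].\tag{23}$$

**Step 3: Putting the sample back.** We now use the norms of the full sample. The difference $\Delta=\tilde v-v^{(j)}$ starts at zero and solves
$$\dot\Delta=-H\Delta+F_t(\tilde v)-F_t(v^{(j)})-\tfrac1n\psi_jx_j .$$
Here $\psi_j=2z_j^2e+N_j([e]_t)$ with $e=\langle x_j,v^{(j)}\rangle$, so $|\psi_j|\le4(z_j^2+\delta^2)|e|$.

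We have $|x_j|_t^*=t\beta_j(t)$ and $|\langle x_j,\Delta\rangle|\le\beta_j(t)|\Delta|_t$. Write $\gamma_j(t)=t\beta_j(t)^2/n$. Lemma 5 and (23) give
$$|\langle x_j,\Delta(t)\rangle|\le C\ell^2\sqrt\Lambda\,\sup_{t'\le t}\ \sqrt{\gamma_j(t)\gamma_j(t')}\,\big(z_j^2+\delta(t')^2\big)\sqrt{\frac{t'\nu(t')}t}.$$
By (20) and (15), the term containing $z_j^2$ in the supremum is at most $\sqrt{\nu(t)}$. By (20), (21) and (15), the other term is at most
$$\Lambda\chi(t')\delta(t')^2\,\sqrt{\frac{t'\nu(t')}{\chi(t')}\cdot\frac{\chi(t)}t}\le\sqrt{\nu(t)} .$$
Adding (23), we get $|\langle x_j,\tilde v\rangle|\le C\ell^2\sqrt{\Lambda\nu}=C\delta/\ell^2$. ∎

**Proposition 3.** *W.h.p. every $\sigma$-flow satisfies, with $v=w-w^\star$,*
$$|v(t)-v^{\rm lin}(t)|_t\le1+\sqrt{\Lambda^5\mathcal E(t)}\qquad\text{on }[t_0,T].$$

*Proof.* By Proposition 1 and Lemma 6, $\|Xv(t_0)\|_\infty<\delta(t_0)$. While $\|Xv\|_\infty\le\delta$, equation (3) shows that $v$ solves the clipped equation with an extra force of norm at most $\sigma$. Lemma 5 then gives
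$$|v-\tilde v|_t\le C\sqrt{t_0}\,d^{-c}+C\ell T\sigma\le1 .$$
By (20), $|\langle x_j,v-\tilde v\rangle|\le\beta_j\le\delta/3$. Hence $\|Xv\|_\infty\le2\delta/3$, and by continuity the estimate persists up to time $T$. Lemma 6 finishes the proof. ∎

### D.2 Proof of Theorem 1

Use horizon (H2). By (7) and (G3), w.h.p.
$$\lambda_{\min}(H)\ge\tfrac2n\,\lambda_d\,\sigma_{\min}(Z)^2\min_jz_j^2\ge d^{-a-5}.$$
Proposition 3, (16) and (19) give $T\,v(T)^\top Hv(T)\le C\ell^4d$. Hence $\|v(T)\|^2\le C\ell^4d^{-7}$.

If $\|v\|\le d^{-3}$, then (7) shows that $e_j=\langle x_j,v\rangle$ satisfies $|e_j|\le|z_j|/4$ for every $j$. In this ball,
$$\langle\nabla\widehat L(w),v\rangle=\frac1n\sum_je_j^2(e_j+z_j)(e_j+2z_j)\ge\tfrac12v^\top Hv .$$
Thus $\frac d{dt}\|v\|\le-\frac12d^{-a-5}\|v\|+\sigma$. The trajectory stays in the ball, and for $t\ge T$,
$$\|v(t)\|\le d^{-3}e^{-(t-T)/(2d^{a+5})}+2d^{a+5}\sigma .$$
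Insert (9) and undo the rescaling of Section A.2. The spare powers of $d$ in the statement absorb the constants. Since $\varepsilon$ in Section A.2 was arbitrary, both claims hold w.h.p. ∎

### D.3 Proof of Theorem 3

**Part 1.** The claim is unchanged by the rescaling, apart from the value of $A$. Use horizon (H1). We have $\mathcal E\le1+d^{2-a}$ and $\|Hw^\star\|^2\le\|H\|\,w^{\star\top}Hw^\star\le C\ell^4$. For $t\ge t_0$,
$$\|v^{\rm lin}(t)+e^{-tH}w^\star\|\le\|w_0\|+t_0\|Hw^\star\|\le\ell^C ,$$
so Proposition 3 gives the claim. For $t\le t_0$, both $w(t)$ and $(I-e^{-tH})w^\star$ have norm at most $\ell^C$.

**Part 2.** Return to $w^\star\sim\mathcal N(0,I_d)$, and put $\bar H=H/(s_\star\lambda_d)$. By Part 1, the MSE at time $\tau/(s_\star\lambda_d)$ is $d^{-1}\|e^{-\tau\bar H}w^\star\|^2+o_{\mathbb P}(1)$. It suffices to show that $d^{-1}w^{\star\top}(\bar H+x)^{-1}w^\star$ converges to the transform in (5) for each $x>0$.

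Let $k=\lfloor\sqrt d\rfloor$ and $g_j=\langle x_j,w^{[k]}\rangle/\|w^{[k]}\|_Q$. These variables are independent standard Gaussians. By (6), $\max_j|g_j^2-z_j^2/s_\star|\le d^{-c}$ w.h.p. Define $H'=\frac2{n\lambda_d}\sum_jg_j^2x_jx_j^\top$. By (7) and Lemma 2,
$$\pm(\bar H-H')\preceq Cd^{-c}Q/\lambda_d\preceq Cd^{-c}(\bar H+I).$$
We may therefore replace $\bar H$ by $H'$ in the resolvent.

The matrix $H'$ is independent of $w^\star-w^{[k]}$, and $\|w^{[k]}\|^2=o_{\mathbb P}(d)$. By Chebyshev's inequality, the normalized quadratic form equals $d^{-1}\mathrm{tr}(H'+x)^{-1}+o_{\mathbb P}(1)$. Deleting the first $k$ rows and columns of $H'$ changes this by $O(k/d)$. What remains has the form in (G4), with $U=\mathrm{diag}((i/d)^{-a})_{i>k}$ and $V=\mathrm{diag}(2g_j^2)$. This gives (5).

**Part 3.** The limit as $\tau\to\infty$ is $\mu(\{0\})$. By (5),
$$x\int\frac{\mu(dh)}{h+x}=1-\alpha\kappa\omega,\qquad \kappa\omega=\mathbb E\frac{2\omega g^2}{1+2\omega g^2}<1 .$$
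Letting $x\downarrow0$ gives $\mu(\{0\})\ge(1-\alpha)_+$. If $\omega$ is unbounded as $x\downarrow0$, then $\mu(\{0\})=1-\alpha$. Otherwise $\kappa$ is bounded below, the transform is bounded, and $\mu(\{0\})=0$. In either case, $\mu(\{0\})=(1-\alpha)_+$.

Given $(X,z)$, the projection of $w^\star$ on $\ker X$ is a standard Gaussian in dimension $(d-n)_+$. Every estimator therefore has MSE at least $(1-\alpha)_+-o_{\mathbb P}(1)$. ∎

## E Proof of Theorem 2

Here $w^\star\sim\mathcal N(0,I_d)$ and $1<a<2$.

**Lemma 7.** *Let $q\in\{0,\lceil d^{2-a}/\ell^4\rceil\}$, $n=d-q$ and $\xi=0$. Put $\zeta^2=(q+1)d^{-a}/\ell$ and $m=d\zeta$. For every $\varepsilon>0$, there are $c>0$ and an event $\mathcal G$, determined by $(X,w^\star)$, such that $\mathbb P(\mathcal G)\ge1-\varepsilon-o(1)$ and every randomized estimator satisfies*
$$\mathbb P\big(\mathcal G\cap\{\mathrm{dist}(\widehat w,w^\star)^2\le(q+1)/\ell^2\}\big)\le e^{-cm}.$$

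*Proof.* Note that $m\to\infty$ and $q\le m=o(d)$. We restrict to $s_\star\in[1/A,A]$, which has probability at least $1-\varepsilon$. Let $S=\{j:\zeta\le|z_j|\le2\zeta\}$ and let $B$ be its complement. W.h.p. $cm\le|S|\le Cm$. Reveal the signed values $z_B$ to the estimator, so that only the signs $\epsilon^\star$ of $z_S$ are hidden.

**Step 1: The true signs have small posterior mass.** Given $X$, we have $z\sim\mathcal N(0,\Sigma)$ with $\Sigma=XX^\top$. Let $z^\epsilon$ be $z$ with its signs on $S$ replaced by $\epsilon$. The posterior of the signs is $\pi(\epsilon)\propto\exp(-\frac12z^{\epsilon\top}\Sigma^{-1}z^\epsilon)$.

Extend $z_S$ by zero to $\mathbb R^n$. Jensen's inequality for uniform $\epsilon$ gives
$$\log\frac1{\pi(\epsilon^\star)}\ge|S|\log2-\frac12\Big[\sum_{j\in S}z_j^2(\Sigma^{-1})_{jj}+z_S^\top\Sigma^{-1}z_S-2z_S^\top\Sigma^{-1}z\Big].\tag{24}$$

Let $\Omega=d^a/(q+1)$. We claim that
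$$\mathrm{tr}\,\Sigma^{-1}=O_{\mathbb P}(d\Omega),\qquad \|\Sigma^{-1}z\|^2=O_{\mathbb P}(d\Omega),\qquad \frac{z^\top\Sigma^{-1}z}{\|z\|^2}=O_{\mathbb P}(1).\tag{25}$$
Since $\Sigma\succeq\lambda_dZZ^\top$, the first bound follows from (G2) when $q\ge2$. When $q=0$, let $Z'$ be $Z$ without two rows. Interlacing gives $\mathrm{tr}(ZZ^\top)^{-1}\le2\sigma_{\min}(Z)^{-2}+\mathrm{tr}(Z'Z'^\top)^{-1}$, and we apply (G2) and (G3). The second bound holds because $\mathbb E[\|\Sigma^{-1}z\|^2\mid X]=\mathrm{tr}\,\Sigma^{-1}$. The third holds because $z^\top\Sigma^{-1}z\le\|w^\star\|^2$.

Given $(w^\star,z)$, the law of $X$ is invariant under left multiplication by orthogonal matrices fixing $z$. The three quantities in (25) are unchanged by this action. Let $b$ be a function of $z$, and let $b_\perp$ be its component orthogonal to $z$. Averaging over the group gives
$$\overline{b^\top\Sigma^{-1}b}\le\|b\|^2\Big(\frac{z^\top\Sigma^{-1}z}{\|z\|^2}+\frac{\mathrm{tr}\,\Sigma^{-1}}{n-1}\Big),\qquad \overline{(b_\perp^\top\Sigma^{-1}z)^2}\le\frac{\|b\|^2\|\Sigma^{-1}z\|^2}{n-1}.$$
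Apply these bounds to $z_S$ and to the coordinate vectors. The component of $z_S$ along $z$ contributes $\|z_S\|^2O_{\mathbb P}(1)$ to $z_S^\top\Sigma^{-1}z$.

Since $\|z_S\|^2\Omega\le Cm/\ell$, Markov's inequality shows that the bracket in (24) is $O_{\mathbb P}(m/\ell+\sqrt{m/\ell})$. Hence w.h.p.
$$\pi(\epsilon^\star)\le2^{-|S|/2}.\tag{26}$$

**Step 2: A bound on the kernel of $X_B$.** The set $B$ contains every $j$ with $|z_j|\ge\sqrt{s_\star}/2$. By Lemma 2, $\|v\|_Q^2\le Cd^{-a}\|v\|^2$ on $\ker X_B$.

Let $\theta=Q^{1/2}w^\star/\sqrt{s_\star}$. Given $(w^\star,z,X_B)$, we have $Z_S=s_\star^{-1/2}z_S\theta^\top+G(I-\theta\theta^\top)$ with $G$ Gaussian. The space $Q^{1/2}\ker X_B$ has dimension $q+|S|\le Cm$. By (G1), w.h.p.
$$\|X_Sv\|^2\le Cmd^{-a}\|v\|^2\qquad\text{for all }v\in\ker X_B.\tag{27}$$

**Step 3: An accurate estimator would guess the signs.** Let $\mathcal G$ be the event that $cm\le|S|\le Cm$ and that (26) and (27) hold. Project $\widehat w$ and $-\widehat w$ onto the affine space $\{w:X_Bw=z_B\}$, which contains $w^\star$.

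If the event in the lemma occurs, one of the two projections $w'$ satisfies $\|w'-w^\star\|^2\le(q+1)/\ell^2$. By (27), $\|X_Sw'-z_S\|^2\le Cm\zeta^2/\ell$. So $X_Sw'$ has at most $Cm/\ell$ wrong signs.

Thus $\epsilon^\star$ lies in a list of $e^{o(m)}$ patterns, determined by the revealed data and the estimator's randomness. The patterns in this list that satisfy (26) have total posterior mass at most $e^{o(m)}2^{-|S|/2}\le e^{-cm}$. ∎

*Proof of Theorem 2.* Part 2 is Lemma 7 with $q=0$.

For Part 1, let $q=\lceil d^{2-a}/\ell^4\rceil$. More samples can only help, so assume $n=d+q$. Apply Lemma 7 to the first $d-q$ samples, and let $y'$ be the other $2q$ labels. For each fixed value of $y'$, the estimator is a randomized estimator based on the first $d-q$ noiseless samples.

Given all variables other than the noise in $y'$, the vector $y'$ has density at most $d^{2Kq}$. Also $y'\in[-d,d]^{2q}$ w.h.p. Integrating the bound of Lemma 7 over this cube gives
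$$\mathbb P\big(\mathrm{dist}(\widehat w,w^\star)^2\le d^{2-a}/\ell^6\big)\le\varepsilon+o(1)+(2d^{K+1})^{2q}e^{-cm}.$$
Here $m\asymp d^{2-a}\ell^{-5/2}$, while $q\ell\asymp d^{2-a}\ell^{-3}$. The last term therefore tends to zero. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
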